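# When is the solvency barrier optimal? Dividends and reinsurance under a bankruptcy test at every payment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company may pay a dividend only when its conditional probability of bankruptcy in the next $T$ years, under the policy it actually follows, is at most $\varepsilon$. Paulsen, and Liang and Yao, meet this requirement by raising a constant dividend barrier. Assuming that the requirement excludes the unconstrained optimum, we decide when the raised barrier is optimal among all adapted policies. If the retention rule is kept fixed, and more generally for diffusions satisfying a concavity hypothesis, the barrier is optimal if and only if $T$ does not exceed the mode of the discounted density of the time of bankruptcy. If non-cheap proportional reinsurance can be adjusted freely, the Liang–Yao policy is never optimal. For this full problem we find the value up to $o(1)$ in the large-portfolio limit, when $\varepsilon$ is at least a fixed negative power of the portfolio size and the initial capital is large enough. It is attained asymptotically by a sawtooth barrier of period $T$, with a retention that depends on the distance to the barrier.

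## 1. Introduction

We study an insurer that chooses dividends and proportional reinsurance so as to maximize the expected present value of its dividends. Taksar and Zhou [18] solved this problem for non-cheap reinsurance. Their optimal barrier can make early bankruptcy likely, which is unacceptable to policy holders. A natural protection is the following rule.

> At the moment of any dividend payment, the conditional probability of bankruptcy within the next $T$ years must be at most $\varepsilon$.

The rule goes back to Paulsen [16] and is formulated in this way by Bai, Hunting and Paulsen [2]. Paulsen proved that if dividends are forbidden below a given level $b$ above the unconstrained barrier, then the barrier at $b$ is optimal. He then chose the smallest $b$ that passes the test. He, Hou and Liang [7] and Liang and Yao [13] carried this procedure over to cheap and non-cheap reinsurance. See [1, 14] for later work with a prescribed level. In [2] the rule is imposed on lump-sum barrier strategies.

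This procedure does not show that the cost of solvency is minimal, because the rule does not prescribe a level. A company may pay at a lower reserve today if it will be more careful afterwards. Each payment is thus a promise about the next $T$ years, and the promises overlap. Hipp [9], Grandits [6] and Hernández, Junca and Moreno-Franco [8] optimize over all policies under a single constraint imposed at time zero. Christensen and Lindensjö [4] treat a moment constraint by precommitment and by equilibrium methods. Here there is a continuum of conditional constraints, and the policy itself decides which of them apply. To our knowledge, optimality among all policies obeying the rule has not been decided before, even for Brownian motion with drift.

We prove three results, in the case where the unconstrained optimum fails the test.

1. For fixed dynamics satisfying hypothesis (H) below, let $f_b$ be the density of the time of bankruptcy from the barrier $b$. The solvency barrier is optimal if and only if $f_b'(T)\ge cf_b(T)$, where $c$ is the discount rate. It is then the only optimal policy.
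2. With freely adjustable reinsurance, the policy of [13] is not optimal, however expensive reinsurance is.
3. For a large portfolio, under the restrictions on $\varepsilon$ and the initial capital in Theorem 3.4, a periodic policy is optimal up to $o(1)$. We also compute the loss of the policy of [13] under strict standards.

We do not find an exact optimizer for a finite portfolio in the cases where the barrier fails.

The main tool for the first result is a Lagrange multiplier built path by path on the payment times of an arbitrary competing policy. Accumulated multipliers are familiar from recursive contracts [15], and topping a process up to a level is familiar from [3]. Rising barriers go back to Gerber [5]. We also use Kent's representation of hitting times [12] and the path-switching argument of Karlin and McGregor [11].

Section 2 sets up the model. Section 3 states the results and interprets them, and Section 4 gives an example. Section 5 lists properties of the probability of bankruptcy. Section 6 proves the main results and Section 7 proves the lemmas. The appendix contains the computations with the HJB equation.

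## 2. Mathematical model

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $\lambda>\mu>0$, $\sigma>0$, $c>0$, $T>0$ and $\varepsilon\in(0,1)$, and put $\delta=\lambda-\mu$. A policy $\pi=(a,L)$ consists of a progressively measurable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process with $L_{0-}=0$. The reserve satisfies
$$dR_t=(\lambda a_t-\delta)\,dt+\sigma a_t\,dW_t-dL_t,\qquad R_{0-}=x>0,\qquad \Delta L_t\le R_{t-}.\tag{2.1}$$
Both $R$ and $L$ are stopped at $\tau=\inf\{t:R_t=0\}$. The return is $J(x,\pi)=\mathbf E\int_{[0,\infty)}e^{-ct}dL_t$.

Let $p$ be the optional projection of $t\mapsto 1_{\{\tau\le t+T\}}$. It is right-continuous, and $p_S=\mathbf P[\tau\le S+T\mid\mathcal F_S]$ at finite stopping times $S$. We call $\pi$ **solvent** if
$$\int_{[0,\infty)}1_{\{p_t>\varepsilon\}}\,dL_t=0\quad\text{a.s.}$$
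Let $V(x)$ be the supremum of $J(x,\pi)$ over solvent policies.

For a stopping time $U$, the next payment time is $D_U=\inf\{t\ge U:L_t>L_{U-}\}$. When it is finite, $dL$ charges every interval $[D_U,D_U+r)$. By right-continuity, a solvent policy therefore satisfies
$$p_{D_U}\le\varepsilon\quad\text{on }\{D_U<\infty\}.\tag{2.2}$$
Conversely, by the optional section theorem, solvency follows if $p_S\le\varepsilon$ at all stopping times in an optional set that carries $dL$.

**Fixed dynamics.** We also consider the problem in which only $L$ is chosen and
$$dR_t=\bar\mu(R_t)\,dt+\bar\sigma(R_t)\,dW_t-dL_t.\tag{2.3}$$
Here $\bar\mu$ and $\bar\sigma>0$ are Lipschitz on $[0,\infty)$. Write $\bar V(x)$ for the supremum over solvent policies. Let $\mathcal L=\frac12\bar\sigma^2\partial_x^2+\bar\mu\,\partial_x$, and let $w_z$ solve $\mathcal Lw_z=zw_z$ with $w_z(0)=0$ and $w_z'(0)=1$. Put $w=w_c$, so that $w'>0$. We assume:

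**(H)** There is $b_0>0$ with $w''\le0$ on $[0,b_0]$ and $w''>0$ on $(b_0,\infty)$. On $[b_0,\infty)$, the drift $\bar\mu$ is nonnegative and concave, and $\bar\mu(x)-cx$ is strictly decreasing.

For example, (H) holds for $\bar\mu(x)=\mu+rx$ and $\bar\sigma^2(x)=\sigma^2+\sigma_1^2x^2$ with $0\le r<c$; see [4, Lemma 2.2].

The barrier policy $\pi_b$ pays $(x-b)^+$ at once and then reflects $R$ at $b$. Its return is
$$g_b(x)=\frac{w(x\wedge b)}{w'(b)}+(x-b)^+.$$
Let $\psi^b(u,x)=\mathbf P_x[\tau\le u]$ under $\pi_b$, and let $f_b(u)=\partial_u\psi^b(u,b)$. Then $\pi_b$ is solvent exactly when $\psi^b(T,b)\le\varepsilon$. Put
$$\varepsilon_0(T)=\psi^{b_0}(T,b_0),\qquad T_c(b)=\operatorname*{argmax}_{u>0}\ e^{-cu}f_b(u).$$
By Lemma 5.1 the maximum point is unique, and $T\le T_c(b)$ is equivalent to $f_b'(T)\ge cf_b(T)$.

**The Liang–Yao policy.** Set
$$d=\min\Big\{1,\frac{2\delta}\lambda\Big\},\qquad \gamma_1=\frac{2\mu}{\sigma^2},\qquad \gamma=\max_{0<a\le1}\frac{2(\lambda a-\delta)}{\sigma^2a^2}.$$
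The maximum is attained at $a=d$. Thus $\gamma=\gamma_1$ if $\lambda\ge2\mu$, and $\gamma=\lambda^2/(2\delta\sigma^2)>\gamma_1$ otherwise.

Without the constraint, the optimal policy for (2.1) has a barrier $b_0$ and a Lipschitz, nondecreasing feedback retention $A^*$; see [18] and [13, Appendix]. One has $A^*(0)=d$ and $A^*=1$ on $[x_1,\infty)$, where $x_1<b_0$, and $x_1=0$ if $\lambda\ge2\mu$. The value function is concave and $C^2$. Hence the *frozen model*
$$\bar\mu=\lambda A^*-\delta,\qquad\bar\sigma=\sigma A^*$$
satisfies (H).

In this model, for $\varepsilon<\varepsilon_0(T)$, there is a unique $b^*>b_0$ with $\psi^{b^*}(T,b^*)=\varepsilon$. This follows from Lemma 5.1 and [13, Theorem 4.2]. The HJB equation is homogeneous, so the retention in [13, Lemma A.2] equals $A^*$ for every barrier. The policy of [13, Theorem 3.1(ii)] is therefore $(A^*,\pi_{b^*})$, with return $g_{b^*}$.

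## 3. Main Results

**Theorem 3.1.** *Consider (2.3) under (H). Let $b>b_0$ and $\varepsilon=\psi^b(T,b)$.*

*(i) If $T\le T_c(b)$, then $\bar V=g_b$, and $\pi_b$ is the unique optimal solvent policy for every $x>0$. More precisely, every solvent policy satisfies*
$$J(x,\pi)\le g_b(x)-\mathbf E\int_0^\infty e^{-ct}\omega(R_t)1_{\{R_t>b\}}dt,\tag{3.1}$$
*where $\omega(y)=c(y-b)-\bar\mu(y)+\bar\mu(b)$, which is positive for $y>b$.*

*(ii) If $T>T_c(b)$, then $\bar V(x)>g_b(x)$ for every $x>0$.*

**Corollary 3.2.** *In the frozen model, $T_c(b)\sim b/\sqrt{\mu^2+2c\sigma^2}$ as $b\to\infty$. For each $T$ there is $\varepsilon_c(T)\in(0,\varepsilon_0(T)]$ such that, for $\varepsilon<\varepsilon_0(T)$, the policy $\pi_{b^*}$ is optimal in that model if and only if $\varepsilon\le\varepsilon_c(T)$. Moreover, $\varepsilon_c(T)<\varepsilon_0(T)$ if and only if $T>T_c(b_0)$.*

**Theorem 3.3.** *In the model (2.1), if $\varepsilon<\varepsilon_0(T)$, then $V(x)>g_{b^*}(x)$ for every $x>0$.*

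We now turn to a large company. A portfolio of size $n$ has parameters $(n\mu,n\lambda,\sqrt n\sigma)$, with a fixed discount rate and a fixed horizon. After a change of time unit, the limit $n\to\infty$ becomes the limit $c\to0$ in (2.1) with $cT$ fixed. We fix $\mu,\lambda,\sigma$, $\theta>0$ and $q>1$, and consider
$$c\to0,\qquad T=\frac\theta c,\qquad c^q\le\varepsilon\le\frac{c\theta}{\gamma\mu}.\tag{3.2}$$
By Lemma 5.4, the upper end of this range is asymptotic to $\varepsilon_0(T)$.

For $z>0$ define
$$F(z)=\max_{0<a\le1}\frac{2[(\lambda a-\delta)z-\lambda(1-a)]}{\sigma^2a^2},\qquad \hat a(z)=\min\Big\{1,\frac{2(\delta z+\lambda)}{\lambda(1+z)}\Big\}.$$
The maximum is attained at $\hat a(z)$. Let $Z'=F(Z)$ with $Z(0)=c/(\mu\gamma_1)$, and put $A(y)=\hat a(Z(y))$. Define $T$-periodic functions by
$$h(t)=\frac{c^2}{\gamma\mu(1+\beta e^{ct})},\qquad B(t)=Z^{-1}\Big(\frac c{h(t)}\Big),\qquad0\le t<T,$$
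where $\beta\ge0$ is determined by $\int_0^Th\,dt=\varepsilon$. Explicitly, $\beta=(1-e^{k-\theta})/(e^k-1)$ with $k=\gamma\mu\varepsilon/c$. Finally, let
$$\Gamma=\int_0^\infty e^{-ct}\Big(cB(t)+\frac\mu c\,h(t)\Big)dt-\frac1\gamma .$$

**Theorem 3.4.** *Consider the model (2.1) in the regime (3.2).*

*(i) Uniformly in $x\ge B(0)+1$,*
$$V(x)=x+\frac\mu c-\Gamma+o(1).$$

*(ii) Fix $\rho\in(0,1]$. The policy with barrier $B(t)+\rho$ and retention $A(B(t)+\rho-R_t)$ is solvent for small $c$. For $x\ge B(0)+1$ its return is at least $V(x)-\rho-o(1)$.*

*(iii) Suppose also that $\Xi:=\log\frac{c\theta}{\gamma\mu\varepsilon}\to\infty$. Then, uniformly on $[0,T)$,*
$$B(t)=b_0+\frac1\gamma\Big(\Xi+\log\frac{1-e^{-\theta}}\theta+ct\Big)+o(1).\tag{3.3}$$
*For $x\ge\max\{b^*,B(0)+1\}$,*
$$V(x)-g_{b^*}(x)=\Big(\frac1{\gamma_1}-\frac1\gamma\Big)(\Xi-1)+\frac{I(\theta)}\gamma+o(1),\tag{3.4}$$
*where $I(\theta)=\log\frac\theta{1-e^{-\theta}}+\frac\theta{e^\theta-1}-1>0$.*

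These results have the following economic meaning.

(1) A company can finance a special dividend today by holding more capital $r$ years later. The safety obtained per unit of present value is proportional to $e^{cr}f_b(T-r)$. Theorem 3.1 says that the barrier is optimal exactly when this quantity is largest at $r=0$.

(2) With frozen retention, strict standards justify the barrier. For large $b$, the dividing line is a capital of about $T\sqrt{\mu^2+2c\sigma^2}$.

(3) The gain from adjusting reinsurance can be large. For fixed $T$ and $x>\delta T$, one payment followed by full reinsurance gives $V(x)\ge x-\delta T$. In contrast, $g_{b^*}(x)\to0$ as $\varepsilon\to0$.

(4) The rule has no calendar, yet the policy of Theorem 3.4 is cyclic. It builds capital for $T$ years and then releases it in a special dividend. When $\lambda<2\mu$, the loss (3.4) of the policy of [13] tends to infinity. When $\lambda\ge2\mu$, neither policy buys reinsurance, and the gain $I(\theta)/\gamma$ comes from the cycle alone.

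## 4. A numerical example

Take $\mu=2$, $\lambda=6$, $\sigma^2=50$, $c=0.05$ and $b=100$, as in [13, Section 5]. Then $A^*\equiv1$ and $b_0\approx26.8$. Differentiating (5.1) below at $z=c$ shows that the law with density proportional to $e^{-cu}f_b(u)$ has mean about $44.4$ and standard deviation about $22.2$.

The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [10]. Hence $5<T_c(100)<84$. In the frozen model, with $\varepsilon=\psi^b(T,b)$, this barrier is optimal for $T\le5$. It is not optimal for the horizon $T=500$ used in [13].

## 5. Properties of the probability of bankruptcy

The lemmas of this section are proved in Section 7. The first three concern (2.3) under (H). Put
$$s(x)=\exp\Big(-\int_0^x\frac{2\bar\mu}{\bar\sigma^2}\Big),\qquad m=\frac2{\bar\sigma^2s},$$
so that $(v'/s)'=m\,\mathcal Lv$. Let $0<\nu_1(b)<\nu_2(b)<\cdots$ be the eigenvalues of $-\mathcal L$ on $[0,b]$, with a Dirichlet condition at $0$ and a Neumann condition at $b$.

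**Lemma 5.1.** *Under $\pi_b$,*
$$\mathbf E_b\,e^{-z\tau}=\frac{s(b)}{w_z'(b)}=\prod_{j\ge1}\frac{\nu_j(b)}{\nu_j(b)+z}.\tag{5.1}$$
*The density $f_b$, extended by zero, is smooth on $\mathbb R$ and positive on $(0,\infty)$. There $f_b'/f_b$ is strictly decreasing and takes the value $c$ exactly once. The function $T_c$ is continuous and nondecreasing, and $b\mapsto\psi^b(T,b)$ is continuous and strictly decreasing.*

Now fix $b>b_0$ and write $g,\psi,f$ for $g_b,\psi^b,f_b$. Note that $\psi(u,x)=\psi(u,b)$ for $x\ge b$. Put
$$\kappa=cg(b)-\bar\mu(b)=\tfrac12\bar\sigma^2(b)\,g''(b-)>0.$$
The next lemma compares the risk and the gain from paying below the barrier.

**Lemma 5.2.** *For every $u>0$, the function $\psi(u,\cdot)$ is strictly decreasing on $[0,b]$, and*
$$-\psi_x(u,x)\ge\frac{f(u)}\kappa\,(1-g'(x))^+,\qquad x\ge0.$$

For a function $v(t,y)$, let $v(t,R)\circ dL_t$ denote the measure with continuous part $v(t,R_t)\,dL^c_t$ and atoms $\int_{R_t}^{R_{t-}}v(t,y)\,dy$. Define
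$$dN_t=\kappa^{-1}(1-g'(R))^+\circ dL_t.$$

**Lemma 5.3.** *Let $L$ be any dividend policy in (2.3).*

*(a) For a stopping time $S$, on $\{S<\infty\}$, the quantity*
$$\psi(T,R_{S-})+\mathbf E\Big[\int_{[S,S+T)}(-\psi_x)(S+T-t,R)\circ dL_t-\int_S^{S+T}f(S+T-t)1_{\{R_t>b\}}dt\ \Big|\ \mathcal F_S\Big]$$
*lies between $\mathbf P[\tau<S+T\mid\mathcal F_S]$ and $p_S$.*

*(b) We have*
$$J(x,\pi)+\mathbf E\int_0^\infty e^{-ct}(\kappa+\omega(R_t))1_{\{R_t>b\}}dt\le g(x)+\kappa\,\mathbf E\int_{[0,\infty)}e^{-ct}dN_t .$$
*Equality holds if $R$ is bounded and nothing is paid at levels where $g'>1$.*

**Lemma 5.4.** *In the frozen model let $c\to0$ and $T=\theta/c$. Uniformly for $b_0\le b\le\log^2(1/c)$,*
$$\psi^b(T,b)\sim\frac{c\theta}{\gamma\mu}\,e^{-\gamma_1(b-b_0)}.$$

## 6. Proof of Main Results

### Proof of Theorem 3.1(i)

Put
$$K(r)=\frac{e^{cr}f(T-r)}{f(T)},\qquad r\ge0.$$
By Lemma 5.1, $K$ is Lipschitz, $K(0)=1$, $K>0$ on $[0,T)$ and $K=0$ on $[T,\infty)$. Since $T\le T_c(b)$, the function $K$ is nonincreasing.

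*Step 1: the multiplier.* Fix a solvent policy and an integer $n\ge1$. For $j\ge0$, let $S_j=D_{j/n}$ if $D_{j/n}<(j+1)/n$, and let $S_j=\infty$ otherwise. Put $\Lambda_j=0$ if $S_j=\infty$. Otherwise define recursively
$$\Lambda_j=1-\sum_{i<j,\ S_i<\infty}\Lambda_iK(S_j-S_i).$$
Each $\Lambda_j$ is $\mathcal F_{S_j}$-measurable. Let
$$M(t)=\sum_{S_j\le t}\Lambda_jK(t-S_j).$$
Then $M(S_j)=1$ at every finite $S_j$. Since $K$ is nonincreasing, induction shows that $\Lambda_j\ge0$ and that $M$ is nonincreasing between these times. In particular $0\le M\le1$.

It follows that the $\Lambda_i$ with $S_i$ in any interval of length $T/2$ sum to at most $1/K(T/2)$. Hence
$$M(t)\ge1-\frac Cn\quad\text{for }t\in[S_j,(j+1)/n),\qquad C=\frac{2\operatorname{Lip}(K)}{K(T/2)}.\tag{6.1}$$
These intervals carry $dL$, and so they carry $dN$.

*Step 2: summing the constraints.* On $\{S_j<\infty\}$ we have $p_{S_j}\le\varepsilon$ by (2.2), while $\psi(T,R_{S_j-})\ge\varepsilon$. Lemmas 5.2 and 5.3(a) give
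$$\mathbf E\Big[\int_{[S_j,\infty)}f(S_j+T-t)\,dN_t\,\Big|\,\mathcal F_{S_j}\Big]\le\mathbf E\Big[\int_{S_j}^\infty f(S_j+T-t)1_{\{R_t>b\}}dt\,\Big|\,\mathcal F_{S_j}\Big].$$
Multiply by $\Lambda_je^{-cS_j}/f(T)$, take expectations and sum over $j$. Since $e^{-cS_j}f(S_j+T-t)/f(T)=e^{-ct}K(t-S_j)$, we obtain
$$\mathbf E\int_{[0,\infty)} e^{-ct}M(t)\,dN_t\le\mathbf E\int_0^\infty e^{-ct}M(t)1_{\{R_t>b\}}dt.$$
Use (6.1) on the left and $M\le1$ on the right, and let $n\to\infty$. This gives
$$\mathbf E\int_{[0,\infty)} e^{-ct}dN_t\le\mathbf E\int_0^\infty e^{-ct}1_{\{R_t>b\}}dt.$$
Lemma 5.3(b) now yields (3.1). The solvent policy $\pi_b$ attains $g$, so $\bar V=g$.

*Step 3: uniqueness.* For an optimal policy, (3.1) and right-continuity imply that $R_t\le b$ for all $t\ge0$. Lemma 5.3(a) then gives $p_t\ge\psi(T,R_t)$ at rational times, and hence at all times. Since $\psi(T,y)>\varepsilon$ for $y<b$, the measure $dL$ is carried by $\{R_t=b\}$. Thus $(R,L)$ solves the equation reflected at $b$, whose solution is pathwise unique. ∎

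### Proof of Theorem 3.1(ii)

It suffices to improve on $\pi_b$ from $x=b$. Indeed, from $x<b$ one first waits for $R$ to reach $b$, which multiplies the return by $w(x)/w(b)=g(x)/g(b)$. From $x>b$ one adds $x-b$ to the first payment.

Let $\Delta_\eta=\psi(T,b-\eta)-\varepsilon$. We have $\psi_x(T,b)=0$ and $\frac12\bar\sigma^2(b)\psi_{xx}(T,b-)=f(T)$. Taylor's formula gives, as $\eta\downarrow0$,
$$\Delta_\eta\sim\frac{f(T)\eta^2}{\bar\sigma^2(b)},\qquad\int_{b-\eta}^b(1-g'(y))\,dy\sim\frac\kappa{f(T)}\Delta_\eta.\tag{6.2}$$

Since $T>T_c(b)$, we have $K(T-T_c(b))>1$. Choose $k>0$ and $0<r_1<r_2<T$ with $K\ge1+2k$ on $[r_1,r_2]$. Choose $\rho>0$ with $\omega\le k\kappa$ on $[b,b+\rho]$.

Pay $\eta$ at time zero and then use the barrier $b$, with one exception. On an event $G\in\mathcal F_{r_1}$, use the barrier $b+\rho$ during $[r_1,r_2)$. Put
$$\Theta=\mathbf E\int_{r_1}^{r_2}f(T-t)1_{\{R_t>b\}}dt.$$
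For $G=\Omega$, this quantity has a positive limit as $\eta\downarrow0$. For small $\eta$ we can therefore choose $G=\{W_{r_1}\le y\}$, with a suitable $y$, so that $\Theta=\Delta_\eta$.

After time $r_2$ the policy is $\pi_b$, so $\tau$ has no atom at $T$. Lemma 5.3(a) gives $p_0=\varepsilon+\Delta_\eta-\Theta=\varepsilon$. At every later payment, the reserve and all future barriers are at least $b$. The comparison theorem for reflected equations gives $p\le\varepsilon$ there. The policy is thus solvent.

On $[r_1,r_2]$ we have $f(T-t)\ge(1+2k)f(T)e^{-ct}$. The equality case of Lemma 5.3(b), together with (6.2), gives
$$J-g(b)\ge\frac{\kappa\Delta_\eta}{f(T)}\Big(1+o(1)-\frac{1+k}{1+2k}\Big).$$
This is positive for small $\eta$. ∎

### Proof of Corollary 3.2

Let $\zeta_1(z)>0>\zeta_2(z)$ be the roots of $\frac12\sigma^2\zeta^2+\mu\zeta=z$, for $z>0$. On $[x_1,\infty)$, the function $w_z$ is a combination of $e^{\zeta_1x}$ and $e^{\zeta_2x}$. The first coefficient is positive, because $w_z$ is positive and increasing. Hence $b^{-1}\log w_z'(b)\to\zeta_1(z)$.

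By (5.1) these functions are concave in $z$, so their derivatives converge too:
$$\frac1b\sum_j\frac1{\nu_j(b)+c}\to\zeta_1'(c)=\frac1{\sqrt{\mu^2+2c\sigma^2}}.$$
The sum is the mean of the law with density proportional to $e^{-cu}f_b(u)$. Its variance $\sum_j(\nu_j+c)^{-2}$ is at most $1/c$ times the mean. By the inequality of [10] quoted in Section 4, the mode differs from the mean by $O(\sqrt b)$. This proves the asymptotic formula.

Now put $b_c=\min\{b\ge b_0:T_c(b)\ge T\}$ and $\varepsilon_c(T)=\psi^{b_c}(T,b_c)$. The remaining claims follow from Lemma 5.1 and Theorem 3.1. ∎

### Proof of Theorem 3.3

Let $b=b^*$, and let $g,\psi,f,\kappa$ refer to the frozen model. As before we may start from $b$.

The drift is at most $\mu$ and the volatility is at least $\sigma d$. A time change therefore shows that $\psi(u,3\delta u)\to1$ as $u\downarrow0$. Fix $u\in(0,T)$ so small that
$$3\delta u<b,\qquad\psi(u,3\delta u)\ge\tfrac12,\qquad 2g(3\delta u)<\frac\kappa{f(T)}.$$
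Pay $\eta$ at time zero and then follow $(A^*,\pi_b)$. Consider the event
$$G_\eta=\{0<R_t<b\text{ for all }t\le T-u,\quad 2\delta u<R_{T-u}<3\delta u\}.$$
As a function of the time $T-u$ and the starting point, with the target interval held fixed, its probability is a positive solution of the backward equation that vanishes at $b$. Hopf's boundary lemma gives $\liminf_{\eta\downarrow0}\mathbf P[G_\eta]/\eta>0$.

Since $\Delta_\eta=O(\eta^2)$, for small $\eta$ there is an event $G=G_\eta\cap\{W_{T-u}\le y\}$ with
$$\mathbf E[1_G\,\psi(u,R_{T-u})]=\Delta_\eta.$$
In particular $\mathbf P[G]\le2\Delta_\eta$.

On $G$, change the policy from time $T-u$ on: take $a=0$ and pay nothing. Then $R_T>0$ on $G$, so $p_0=\varepsilon+\Delta_\eta-\Delta_\eta=\varepsilon$. Any later payment occurs at level $b$, and reaching that level excludes $G$. Hence $p=\varepsilon$ at those times too, and the new policy is solvent.

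The change costs at most $2\Delta_\eta\,g(3\delta u)$. By (6.2), this is less than the gain from the initial payment when $\eta$ is small. ∎

### Proof of Theorem 3.4

Write $\ell=\log(1/c)$. All error terms are uniform in $\varepsilon$ and in the policy. We use the operators $\mathcal A^a$ and the functions $Q,\Phi,\varphi$ of Lemma A.2.

Since $Z'\ge\gamma_1Z$, the definitions of $h$ and $B$ give
$$0\le B'\le\frac c{\gamma_1}\ \text{ on }(0,T),\qquad h(0)\le\frac{e^\theta\varepsilon}T,\qquad \frac\mu c(1+\beta)\varepsilon\le\frac\theta\gamma.\tag{6.3}$$
Also $B$ and $\Gamma$ are positive and $O(\ell)$. The identity $c/\gamma-\mu h/c=(\mu/c)\beta e^{ct}h$ on $[0,T)$ gives
$$\int_0^Tce^{-ct}(B(t)-\Gamma)\,dt=\frac{\mu\beta\varepsilon}c.\tag{6.4}$$
For every policy, Itô's formula for $e^{-ct}(R_t+\mu/c)$ gives
$$x+\frac\mu c-J(x,\pi)=\mathbf E\Big[\int_0^\tau e^{-ct}\big(cR_t+\lambda(1-a_t)\big)dt+\frac\mu c\,e^{-c\tau}\Big].\tag{6.5}$$

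*Step 1: decomposition of a solvent policy.* For stopping times $U\le U'$ put
$$X[U,U']=\int_{U\wedge\tau}^{U'\wedge\tau}e^{-ct}\big(cR_t+\lambda(1-a_t)-c\Gamma\big)dt+\Big(\frac\mu c-\Gamma\Big)e^{-c\tau}1_{\{U<\tau\le U'\}}.$$
A solvent policy has $\tau>0$, so (6.5) reads
$$x+\mu/c-\Gamma-J=\mathbf EX[0,\infty].$$
Let $U_0=0$, $S_j=D_{U_j}$ and $U_{j+1}=S_j+T$. Then $U_j\ge jT$. Steps 2 and 3 show that $\mathbf EX[U_j,S_j]$ and $\mathbf EX[S_j,U_{j+1}]$ are both at least $-o(1)e^{-j\theta}$. Summing over $j$ then gives, for all $x>0$,
$$V(x)\le x+\mu/c-\Gamma+o(1).\tag{6.6}$$

*Step 2: intervals without payments.* Let $\zeta=\zeta_1(c)$ and $\hat x=\Gamma+1/\zeta-\mu/c$. Then $\Gamma\le\hat x\le\Gamma+1/\gamma_1$. Define
$$v(y)=\zeta^{-1}e^{\zeta(y-\hat x)}\ \ (y\le\hat x),\qquad v(y)=y+\mu/c-\Gamma\ \ (y\ge\hat x).$$
This function is $C^1$, and for $y\ge0$,
$$0\le v(y)-(y+\mu/c-\Gamma)\le\zeta\hat x^2/2=O(c\ell^2).$$
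Moreover $\frac12\sigma^2a^2v''+(\lambda a-\delta)v'\le cv$ for every $a\in[0,1]$. So $e^{-ct}v(R_t)$, stopped at bankruptcy, is a supermartingale while nothing is paid.

The integrand in $X$ is minus the drift of $e^{-ct}(R_t+\mu/c-\Gamma)$, and the last term of $X$ is nonnegative. Optional stopping therefore gives $\mathbf EX[U_j,S_j]\ge-O(c\ell^2)e^{-j\theta}$.

*Step 3: the $T$ years after a payment.* Condition on $\mathcal F_{S_j}$, on the event $\{S_j<\infty\}$, and move $S_j$ to time zero. By (2.2), $\mathbf P[\tau\le T]\le\varepsilon$. Put
$$\underline B(t)=\min\{B(t),\sqrt c\,(T-t)\},\qquad Y_t=\underline B(t)-R_t.$$
Apply Itô's formula to $e^{-ct}\varphi(Y_t)$ up to $T\wedge\tau$. Dividends can only increase $\varphi(Y)$. We also have $\underline B'\ge-\sqrt c$, and $\varphi(Y_T)=0$ because $Y_T\le0$. By (A.3),
$$\mathbf E\int_0^{T\wedge\tau}e^{-ct}\big(cR_t+\lambda(1-a_t)\big)dt\ge\mathbf E\int_0^{T\wedge\tau}ce^{-ct}\underline B(t)\,dt-\mathbf E\big[e^{-c\tau}\varphi(\underline B(\tau));\tau\le T\big].$$
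By (A.4), on $\{\tau\le T\}$,
$$e^{-c\tau}\varphi(\underline B(\tau))\le(1+o(1))\frac\mu c\,(e^{-c\tau}+\beta).$$
Together with the last bound in (6.3) and $\Gamma\varepsilon\to0$, this yields
$$\mathbf EX[0,T]\ge\mathbf E\int_0^{T\wedge\tau}ce^{-ct}(\underline B(t)-\Gamma)\,dt-\frac{\mu\beta\varepsilon}c-o(1).$$
Replacing $T\wedge\tau$ by $T$ changes the integral term by $O(\ell\varepsilon)$. Replacing $\underline B$ by $B$ changes it by $O(\sqrt c\,\ell^2)$. By (6.4), $\mathbf EX[0,T]\ge-o(1)$. This completes the proof of (6.6).

*Step 4: the periodic policy is solvent.* Now let $\tilde B=B+\rho$ and $Y=\tilde B-R$, under the policy in (ii). Start at any time $t_0$ with $Y_{t_0}=0$, which is the state after every payment.

The process $Y$ is reflected at zero. It has drift $B'-(\lambda A(Y)-\delta)$ and volatility $\sigma A(Y)$, and it jumps only downwards, at multiples of $T$. The function $A$ is Lipschitz with values in $[d,1]$. By comparison, $Y$ is dominated by the stationary reflected diffusion $\bar Y$ obtained by removing the jumps and replacing $B'$ with $c/\gamma_1$.

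We have $Z''/Z'=2(\lambda A-\delta)/(\sigma^2A^2)$; see the proof of Lemma A.2. The stationary density of $\bar Y$ is therefore proportional to
$$A(y)^{-2}\,\frac{Z'(0)}{Z'(y)}\,e^{O(cy)}.$$
The integral of this function over $[0,1]$ is bounded away from zero, so the density is at most $Cc\,e^{Ccy}/Z(y)$. Let $\hat B=\sup\tilde B=O(\ell)$. Using $Z'\ge\gamma_1Z$ beyond $\hat B$, we get
$$\sup_{t> t_0}\mathbf E[Z(Y_{t-});\tau\ge t]\le\mathbf EZ(\bar Y_0\wedge\hat B)=O(c\ell).\tag{6.7}$$

The nonnegative process $Q(Y_t)/Q(\tilde B(t))$ starts at $0$ and equals $1$ at $\tau$. Reflection contributes nothing to it, because $Q'(0)=0$. By (A.1) and $B'\ge0$, its drift is at most $(c+O(c)Z(Y_t))/Q(\tilde B(t))$. By (A.4),
$$Q(\tilde B(t))\ge(1-o(1))\,e^{\gamma_1\rho}\,c/h(t).$$
By (6.7) and (6.3), each jump contributes at most $O(\ell h(0))=O(c\ell\varepsilon)$ in expectation. Hence
$$\mathbf P[\tau\le t_0+t]\le(1+o(1))\,e^{-\gamma_1\rho}\int_{t_0}^{t_0+t}h(r)\,dr+O(c\ell\varepsilon)\Big(1+\frac tT\Big).$$
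For $t=T$ the integral equals $\varepsilon$, whatever $t_0$ is. So the policy is solvent for small $c$. Taking $t_0=0$ and integrating against $ce^{-ct}dt$ also gives
$$\mathbf Ee^{-c\tau}\le\int_0^\infty e^{-ct}h(t)\,dt+o(c)=O(c).\tag{6.8}$$

*Step 5: its return.* Let $x\ge B(0)+1$, so that $Y_0=0$. We have $1-A\le Z$, because $A=1$ wherever $Z\le1$. The functions $\Phi,Q,Q'$ are $O(Z)$. By (6.7), $\mathbf E\int_0^\tau e^{-ct}Z(Y_t)\,dt=O(\ell)$.

Apply Itô's formula to $e^{-ct}Q(Y_t)$ and to $e^{-ct}\Phi(Y_t)$. In each case the jumps contribute $O(c\ell)$ in total. From (A.1), (A.2) and (6.8),
$$\mathbf E[e^{-c\tau}Q(Y_\tau)]=1+o(1),$$
$$\mathbf E[e^{-c\tau}\Phi(Y_\tau)]=\mathbf E\int_0^\tau e^{-ct}\big(cY_t-\lambda(1-A(Y_t))\big)dt+O(c\ell^2).$$
By (A.4), $\Phi(Y_\tau)=(1+o(1))Q(Y_\tau)/\gamma$. So the expected integral on the right tends to $1/\gamma$.

Insert $R=\tilde B-Y$ and (6.8) into (6.5). This gives
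$$J\ge x+\mu/c-\Gamma-\rho-o(1).$$
Since $\rho$ is arbitrary, this and (6.6) prove (i) and (ii).

*Step 6: proof of (iii).* Now $\beta\sim e^\Xi(1-e^{-\theta})/\theta$, and $Z(B(t))=(\gamma\mu/c)(1+\beta e^{ct})$. Since $1/F(z)=1/(\gamma z)+O(z^{-2})$ as $z\to\infty$, Lemma A.1 gives (3.3). Integrating (3.3), we find
$$\Gamma=b_0+\frac{\Xi-1-I(\theta)}\gamma+o(1).$$
The number $I(\theta)$ is the relative entropy of the density $e^{-r}/(1-e^{-\theta})$ on $[0,\theta]$ with respect to the uniform density. It is therefore positive.

Lemma 5.4 gives $b^*=b_0+\Xi/\gamma_1+o(1)$. Since $b^*-b_0\to\infty$, formula (7.2) below gives $w''(b^*)/w'(b^*)\sim c/\mu$. Hence
$$g_{b^*}(b^*)=\frac\mu c+\frac{\sigma^2w''(b^*)}{2c\,w'(b^*)}=\frac\mu c+\frac1{\gamma_1}+o(1).$$
Thus $g_{b^*}(x)=x+\mu/c-b_0-(\Xi-1)/\gamma_1+o(1)$ for $x\ge b^*$. Subtracting this from (i) proves (3.4). ∎

## 7. Proof of Lemmas

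We use the following standard consequences of the Sturm–Liouville expansion of $1-\psi^b$. For $u>0$, the function $\psi^b$ is analytic in $u$ and $C^2$ in $x\in[0,b]$. It satisfies $\psi^b_u=\mathcal L\psi^b$, $\psi^b(u,0)=1$ and $\psi^b_x(u,b)=0$.

### Proof of Lemma 5.1

The function $v(x)=\mathbf E_xe^{-z\tau}$ solves $\mathcal Lv=zv$ with $v(0)=1$ and $v'(b)=0$. The Wronskian $(w_z'v-w_zv')/s$ is constant, which gives the first equality in (5.1). The second is Kent's theorem [12]: the hitting time from the reflecting endpoint is a sum of independent exponential variables with rates $\nu_j(b)$.

The characteristic function of this sum decays faster than any power, so $f_b$ is smooth on $\mathbb R$. It is log-concave, as a limit of convolutions of log-concave densities. It is also analytic on $(0,\infty)$. Its positivity set is an interval, and so must be all of $(0,\infty)$.

The function $f_b'/f_b$ is analytic and nonincreasing. It tends to $+\infty$ at $0$, since $f_b(0)=0$, and it is eventually negative. So it is strictly decreasing and crosses $c$ once. Fourier inversion shows that $f_b$ and $f_b'$ are continuous in $(b,u)$. Hence $T_c(b)$ and $\psi^b(T,b)$ are continuous in $b$.

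The Prüfer angle solves $\vartheta'=s\cos^2\vartheta+\nu m\sin^2\vartheta$ with $\vartheta(0)=0$. It is strictly increasing in $x$ and in $\nu>0$. The eigenvalue $\nu_j(b)$ is determined by $\vartheta(b)=(j-\frac12)\pi$, so it is strictly decreasing in $b$. Coupling the exponential variables shows that $\psi^b(T,b)$ is strictly decreasing.

Each exponential variable also increases with $b$ in the likelihood ratio order. This order is preserved by independent sums of variables with log-concave densities, and by limits [17, Section 1.C]. So $f_{b'}/f_b$ is nondecreasing for $b'>b$, which gives $T_c(b')\ge T_c(b)$. ∎

### Proof of Lemma 5.2

We first show that
$$\psi_u(u,y)\ge f(u)\,\frac{w(y)}{w(b)},\qquad0<y\le b.\tag{7.1}$$
Let $\phi$ be the positive eigenfunction for $\nu_1$. Then $\phi(0)=0$ and $\mathbf E_y\phi(R_t)=e^{-\nu_1t}\phi(y)$.

Run independent copies of the reflected and absorbed process from $y$ and from $b$. Suppose the second is absorbed during $(u,u+r]$ while the first is alive at time $u+r$. Then their paths have met before either is absorbed. Exchanging the paths after their first meeting preserves the joint law, as in [11]. Weighting by $\phi$ at the position of the survivor at time $u+r$, we obtain
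$$\mathbf P_b[u<\tau\le u+r]\,\phi(y)\le\mathbf P_y[u<\tau\le u+r]\,\phi(b).$$
Hence $\psi_u(u,y)\ge f(u)\phi(y)/\phi(b)$.

The function $(\phi'w-\phi w')/s$ vanishes at $0$ and has derivative $-(\nu_1+c)m\phi w\le0$. So $\phi/w$ is nonincreasing, and (7.1) follows.

Integrating the equations for $\psi$ and $g$ from $x$ to $b$ gives
$$-\psi_x(u,x)=s(x)\int_x^b\psi_u(u,y)\,m(y)\,dy,\qquad 1-g'(x)=s(x)\int_x^b\big(cg(y)-\bar\mu(y)\big)m(y)\,dy.$$
The first formula proves strict monotonicity. It also proves the inequality whenever $g'(x)\ge1$. For $x\ge b$ both sides of the inequality vanish.

Suppose now that $x<b$ and $g'(x)<1$. By (7.1), it suffices to show that $cg-\bar\mu\le\kappa w/w(b)$ on $[x,b]$. With $k=\bar\mu(b)/w(b)$, this is equivalent to
$$\bar\mu\ge kw\quad\text{on }[x,b].$$
Since $w''(b)>0$, we have $0\le k<c/w'(b)$.

If $y\in[x,b_0]$ or $y=b_0$, then $w''(y)\le0$ and $w'(y)\le w'(b)$. Thus $\bar\mu(y)\ge cw(y)/w'(y)\ge kw(y)$. On $[b_0,b]$, the function $\bar\mu-kw$ is concave and nonnegative at both ends, so it is nonnegative throughout. ∎

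### Proof of Lemma 5.3

The functions $g$ and $\psi(u,\cdot)$ are $C^1$, and their second derivatives are continuous apart from a finite jump at $b$. By the occupation formula, $R$ spends zero Lebesgue time at $b$. So Itô's formula applies.

(a) For $x\ne b$ we have $(\mathcal L-\partial_u)\psi=-f(u)1_{\{x>b\}}$. Apply Itô's formula to $\psi(S+T-t,R_t)$ from $S-$ to $S+T-r$, where $0<r<T$. The stochastic integral has a bounded integrand.

Let $r\downarrow0$. The dividend integral converges monotonically, and the time integral converges boundedly. The terminal value lies in $[0,1]$. It tends to $1$ on $\{\tau<S+T\}$ and to $0$ on $\{\tau>S+T\}$. This proves (a).

(b) For $x\ne b$ we have $(\mathcal L-c)g=-(\kappa+\omega)1_{\{x>b\}}$. For a bounded localizing time $U$, Itô's formula gives
$$\mathbf E\Big[e^{-cU}g(R_U)+\int_{[0,U]}e^{-ct}g'(R)\circ dL_t+\int_0^Ue^{-ct}(\kappa+\omega(R_t))1_{\{R_t>b\}}dt\Big]=g(x).$$
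Now use $g\ge0$ and $dL\le g'(R)\circ dL+\kappa\,dN$, and let $U\to\infty$. Under the additional assumptions, the first term tends to zero and the inequality between the measures is an equality. ∎

### Proof of Lemma 5.4

Write $\zeta_i=\zeta_i(c)$, so that $\zeta_1\sim c/\mu$ and $\zeta_2=-\gamma_1-\zeta_1$. Since $w''(b_0)=0$,
$$\frac{w'(b_0+y)}{w'(b_0)}=\frac{\zeta_1e^{\zeta_2y}-\zeta_2e^{\zeta_1y}}{\zeta_1-\zeta_2},\qquad y\ge x_1-b_0.\tag{7.2}$$

Differentiate the equation $\mathcal Lg_{b_0}=cg_{b_0}$. The terms containing $(A^*)'$ vanish by the first-order condition for $A^*$. So $g_{b_0}'$ solves the same equation, with zero derivative at $b_0$. Therefore, under $\pi_{b_0}$,
$$\mathbf E_{b_0}e^{-c\tau}=\frac1{g_{b_0}'(0)}\sim\frac c{\gamma\mu},$$
by Lemma A.1. Now (5.1) and (7.2) give, under $\pi_b$ and uniformly in the stated range,
$$\mathbf E_be^{-c\tau}\sim\frac c{\gamma\mu}\,e^{-\gamma_1(b-b_0)}.\tag{7.3}$$

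Write $\tau=\tau_1+\tau'$, where $\tau_1$ is exponential with rate $\nu_1$ and is independent of $\tau'$. By the Prüfer description, $\nu_{j+1}$ exceeds the $j$-th eigenvalue with Dirichlet conditions at both ends. So $\mathbf E\tau'$ is at most the trace of the Dirichlet Green operator. Since $s'/s\le-\gamma_1$,
$$\mathbf E\tau'\le\int_0^bm(x)\int_x^bs(y)\,dy\,dx\le\frac{2b}{\sigma^2d^2\gamma_1}=o(1/c).$$
Hence $\mathbf E_be^{-c\tau}\sim\nu_1/(\nu_1+c)$, and (7.3) shows that $\nu_1T\to0$. Finally,
$$\psi^b(T,b)=\mathbf E\big[1-e^{-\nu_1(T-\tau')^+}\big]\sim\nu_1T\sim\theta\,\mathbf E_be^{-c\tau}.$$
Together with (7.3), this proves the lemma. ∎

## 8. Appendix

We first record the form of $F$. If $\lambda\ge2\mu$, then $F(z)=\gamma_1z$. If $\lambda<2\mu$, put $z_*=\lambda/(2\mu-\lambda)>1$. Then
$$F(z)=\gamma_1z\quad(z\le z_*),\qquad\frac1{F(z)}=\frac1{\gamma(1+z)}+\frac\mu{\gamma\delta(1+z)^2}\quad(z\ge z_*).$$
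In both cases $F$ is $C^1$, $\gamma_1z\le F(z)\le\gamma z$, and $F(z)/z\to\gamma$ as $z\to\infty$.

**Lemma A.1.** *In the frozen model, as $c\to0$, we have $g_{b_0}'(0)\sim\gamma\mu/c$ and $b_0=Z^{-1}(\gamma\mu/c)+o(1)$.*

*Proof.* Put $y=b_0-x_1$ and $k=(\zeta_1/|\zeta_2|)\,e^{(\zeta_1-\zeta_2)y}$. Note that $\zeta_1/|\zeta_2|\sim Z(0)$. By (7.2),
$$g_{b_0}'(x_1)=\frac{|\zeta_2|e^{-\zeta_1y}}{\zeta_1-\zeta_2}(1+k),\qquad-\frac{g_{b_0}''(x_1)}{g_{b_0}'(x_1)}=\frac{|\zeta_2|k-\zeta_1}{1+k}.$$
If $\lambda\ge2\mu$, then $x_1=0$ and the last ratio equals $\gamma_1$. So $k=|\zeta_2|/\zeta_1\sim\gamma\mu/c$, and both claims follow.

If $\lambda<2\mu$, the ratio equals $\lambda/\sigma^2$. So $k\to z_*$, which gives
$$b_0-x_1=Z^{-1}(z_*)+o(1),\qquad z_1:=g_{b_0}'(x_1)\to1+z_*.$$
Put $z_0=g_{b_0}'(0)$ and $\alpha=\lambda^2/(2\sigma^2)$. By [18] and [13, Lemma A.1], the inverse $X$ of $g_{b_0}'$ on $[0,x_1]$ satisfies, for some constant $C$,
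$$A^*(X(z))=-\frac\lambda{\sigma^2}\,zX'(z)=Cz^{-1-c/\alpha}+\frac{d\alpha}{\alpha+c}.$$
The conditions $A^*(0)=d$ and $A^*(x_1)=1$ give
$$(z_0/z_1)^{1+c/\alpha}=\frac{\alpha(1-d)+c}{dc},$$
and hence $z_0\sim\gamma\mu/c$. Integrating $-X'$ from $z_1$ to $z_0$, we get
$$x_1=\frac1\gamma\log\frac{\gamma\mu}{c(1+z_*)}+\frac{\sigma^2(1-d)}\lambda+o(1)=\int_{z_*}^{\gamma\mu/c}\frac{dz}{F(z)}+o(1).$$
Adding $b_0-x_1$ completes the proof. ∎

For $y\ge0$ define
$$Q(y)=Z(y)-Z(0)-\frac{cy}\mu,\qquad\Phi(y)=\int_0^yQ(r)\,dr.$$
With $\iota=c^{1/3}$, put $\varphi(y)=(1+\iota)^{-2}\,\Phi((1+\iota)y^+)$ for $y\in\mathbb R$. Let
$$\mathcal A^a=\tfrac12\sigma^2a^2\partial_y^2-(\lambda a-\delta)\partial_y,\qquad \ell=\log(1/c).$$

**Lemma A.2.** *Let $c$ be small. Then $Q(0)=Q'(0)=0$ and $0\le\gamma_1^2\Phi\le\gamma_1Q\le Q'\le\gamma Z$. The function $\varphi$ is $C^2$, convex and nondecreasing. For $y\ge0$,*
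$$\mathcal A^{A(y)}Q(y)=c-\frac{c\lambda}\mu(1-A(y)),\tag{A.1}$$
$$\mathcal A^{A(y)}\Phi(y)=cy-\lambda(1-A(y))+O\big(c(1+y)(1-A(y))\big).\tag{A.2}$$
*For all $a\in[0,1]$ and all real $y\le\ell^2$,*
$$\mathcal A^a\varphi(y)-\sqrt c\,\varphi'(y)-c\varphi(y)\ge cy-\lambda(1-a).\tag{A.3}$$
*Uniformly over $0\le y\le\ell^2$ with $Z(y)\ge\gamma\mu/c$,*
$$Q(y)\sim\gamma\Phi(y)\sim\gamma\varphi(y)\sim Z(y).\tag{A.4}$$

*Proof.* We have $Z'\ge Z'(0)=c/\mu$, so $Q\ge0$. Also $Q'\ge\gamma_1(Z-Z(0))\ge\gamma_1Q$. These facts give the first assertions.

By the envelope theorem, $F'(z)=2(\lambda\hat a(z)-\delta)/(\sigma^2\hat a(z)^2)$. Since $Z''=F'(Z)Z'$, this means that $\mathcal A^{A(y)}Z(y)=0$. This proves (A.1).

Direct substitution gives
$$\mathcal A^a\Phi+\lambda(1-a)-cy=\Big[\tfrac12\sigma^2a^2Z'-(\lambda a-\delta)Z+\lambda(1-a)\Big]+\frac c{\gamma_1}(1-a^2)-\lambda(1-a)\Big(Z(0)+\frac{cy}\mu\Big).$$
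The bracket is nonnegative and vanishes at $a=A(y)$. The other two terms are $O(c(1+y)(1-a))$. This proves (A.2).

Let $0\le y\le\ell^2$ and $\xi=(1+\iota)y$. Since $c\ell^2=o(\iota)$, the same identity gives
$$\mathcal A^a\varphi(y)=\frac{\mathcal A^a\Phi(\xi)+\frac12\iota\sigma^2a^2Q'(\xi)}{1+\iota}\ge cy-\lambda(1-a)+\tfrac12\iota\sigma^2a^2\gamma_1\varphi'(y).$$
If $a\ge\delta/(2\lambda)$, the last term dominates $\sqrt c\,\varphi'+c\varphi$, because $\varphi\le\varphi'/\gamma_1$ and $\sqrt c=o(\iota)$.

If $a<\delta/(2\lambda)$, then $\mathcal A^a\varphi\ge\frac\delta2\varphi'$. The left side of (A.3) is then nonnegative and the right side is negative. For $y<0$ the left side is zero and the right side is negative. This proves (A.3).

Finally, in the range of (A.4),
$$\int_0^yZ(r)\,dr=\int_{Z(0)}^{Z(y)}\frac{z\,dz}{F(z)}\sim\frac{Z(y)}\gamma.$$
The polynomial terms in $Q$ and $\Phi$ are $o(1)$, and $1\le Z(\xi)/Z(y)\le e^{\gamma\iota\ell^2}\to1$. This proves (A.4). ∎
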